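\documentclass[12pt, reqno]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumerate}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tmix}{t_{\operatorname{mix}}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Sharp Mixing Time Lower Bounds for Torus Random Walks with Arbitrary Incremental Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a symmetric rate-$1$ random walk on the torus $(\bbZ/q\bbZ)^n$ whose jumps have mean squared length $\sigma^2$, and put $t_* = \frac{nq^2\log n}{4\pi^2\sigma^2}$. Fang and Heeszel proved that such a walk needs time $(1-o(1))t_*$ to mix in total variation if its jumps are small and their coordinates have equal variances and correlations $o(1/\log n)$. We prove this bound for every covariance matrix, provided that the jumps have $\ell^1$ norm at most $q\sqrt n$ or sup norm $o(q)$.

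Larger jumps allow faster mixing, and we determine by how much. Over all $q$ and all such walks with jumps of sup norm at most $\theta q/(2\pi)$, the best constant in front of $t_*$ is $\theta^2/(2\log\sec\theta)$ for $\theta<\pi/2$, and $0$ for $\theta\ge\pi/2$. For fixed $q$, we also find the asymptotically fastest translation-invariant coupling of $n$ copies of an irreducible symmetric walk on $\bbZ/q\bbZ$. For the simple random walk, it mixes in bounded time if $q\le4$, and in time asymptotic to $\frac{\log n}{2\log\sec(2\pi/q)}$ if $q\ge5$. Such a coupling cannot beat independent coordinates to first order if its jumps change at most $\sqrt n$ coordinates, and the exponent $1/2$ is optimal for the walk on the complete graph.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation and Basic Definitions}

We ask whether correlations between coordinates can make a random walk on the torus $\bbZ_q^n$ mix faster, where $\bbZ_q:=\bbZ/q\bbZ$ and $q\ge2$.

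A finite measure $\mu$ on $\bbZ_q^n$ defines a continuous-time random walk $\{X_t\}_{t\ge0}$, which starts at $0$ and jumps from $x$ to $x+y$ at rate $\mu(y)$. The walk is \textit{symmetric} if $\mu(y)=\mu(-y)$ for all $y$. With $\pi$ the uniform distribution on $\bbZ_q^n$, we set
\[
d(t):=\|\bbP(X_t\in\cdot\,)-\pi\|_{\operatorname{TV}},
\qquad
\tmix(\varepsilon):=\inf\{t\ge0: d(t)\le\varepsilon\}.
\]
The function $d$ is nonincreasing, and $\tmix(\varepsilon)=\infty$ is allowed. The walk has \textit{rate $1$} if $\mu$ is a probability measure. In that case $Y$ denotes a sample from $\mu$, lifted to $(\bbZ\cap[-q/2,q/2))^n$, and we write
\begin{equation}\label{tstar}
\sigma^2:=\bbE\|Y\|_2^2,
\qquad
t_*:=\frac{nq^2\log n}{4\pi^2\sigma^2}.
\end{equation}
We always assume $\sigma^2>0$.

Fang and Heeszel \cite{FH} identified $t_*$ as the cutoff time for a class of walks that contains, for large $q$, the simple random walk and the Diaconis--Gangolli walk on contingency tables. Their lower bound \cite[Theorem 3(b)]{FH} concerns symmetric increments whose coordinates have equal variances and whose correlation matrix $\Gamma$ and size satisfy
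\begin{equation}\label{FHassumptions}
\max_{k\ne\ell}|\Gamma_{k\ell}|\ll\frac1{\log n},
\qquad
\|Y\|_1\ll\frac{q}{\sqrt{\log n}}.
\end{equation}
Under these assumptions they prove $\tmix(\varepsilon)\ge\frac{nq^2}{4\pi^2\sigma^2}(\log n-\cO(1))$. This leaves open whether a walk with well-chosen strong correlations could mix in a fraction of the time $t_*$.

We show that the first assumption in (\ref{FHassumptions}) can be removed at the cost of a $\log\log n$ term. The second can be greatly weakened, but it cannot be removed: if $Y$ is uniform, then $\tmix(\varepsilon)$ is bounded while $t_*$ has order $\log n$. We therefore also determine how large the jumps must be before dependence helps, and how much it helps. For this it is natural to prescribe the motion of each coordinate and to optimize over the dependence.

\begin{definition}
Let $\nu$ be a finite symmetric measure on $\bbZ_q\setminus\{0\}$ whose support generates $\bbZ_q$. An \emph{$n$-fold coupling of $\nu$} is a random walk on $\bbZ_q^n$ such that
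\[
\mu\{y: y_k=a\}=\nu(a)\qquad\text{for all } 1\le k\le n \text{ and } a\ne0.
\]
It has \emph{range} $r$ if every $y\in\supp\mu$ has at most $r$ nonzero coordinates. We write $\tau_{n,r}(\varepsilon)$ for the infimum of $\tmix(\varepsilon)$ over all $n$-fold couplings of range $r$, and $\tau_n(\varepsilon):=\tau_{n,n}(\varepsilon)$.
\end{definition}

Thus our couplings are translation invariant, but their total jump rate is unrestricted. The coupling of range $1$ consists of $n$ independent walks.

\subsection{Notations}

Limits are taken as $n\to\infty$, and $f\ll g$ means $f=o(g)$. The symbol $C_\varepsilon$ stands for a constant that depends only on $\varepsilon$ and may change between appearances. When $q$ and $\nu$ are fixed, constants in $\cO(\cdot)$ may depend on $q$, $\nu$ and $\varepsilon$. Bounds on norms of $Y$ are meant to hold almost surely. We write $\cN$ for a standard normal variable and define $z_\varepsilon$ by $\bbP(\cN>z_\varepsilon)=\varepsilon$. The generator of the walk is
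\[
Qf(x):=\sum_y\mu(y)\big(f(x+y)-f(x)\big).
\]

\subsection{Main Results}

The first theorem makes no assumption on the covariance matrix of $Y$, or on the growth of $q$ with $n$.

\begin{theorem}\label{main1}
Let $\varepsilon\in(0,1)$, $n\ge3$ and $q\ge2$. Every symmetric rate-$1$ random walk on $\bbZ_q^n$ satisfies the following.
\begin{enumerate}[(a)]
\item If $\|Y\|_1\le q\sqrt n$, then
\[
\tmix(\varepsilon)\ge\frac{nq^2}{4\pi^2\sigma^2}\big(\log n-3\log\log n-C_\varepsilon\big).
\]
\item If $\|Y\|_\infty\le\theta q/(2\pi)$, then
\[
\tmix(\varepsilon)\ge\frac{nq^2}{4\pi^2\sigma^2}\big((1-\theta^2)\log n-4\log\log n-C_\varepsilon\big).
\]
\end{enumerate}
\end{theorem}

In particular, $\tmix(\varepsilon)\ge(1-o(1))t_*$ whenever $\|Y\|_\infty\ll q$, even if every jump moves all $n$ coordinates. The walks for which \cite{FH} proves cutoff are thus asymptotically the fastest in this class, for given $\sigma^2$. The next theorem gives the exact constant when $\|Y\|_\infty$ is proportional to $q$.

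\begin{theorem}\label{main2}
Fix $\varepsilon\in(0,1)$ and $\theta\in(0,\pi]$. Take the infimum below over all $q\ge2$ and all symmetric rate-$1$ random walks on $\bbZ_q^n$ with $\|Y\|_\infty\le\theta q/(2\pi)$. Then
\[
\lim_{n\to\infty}\ \inf\frac{\tmix(\varepsilon)}{t_*}=
\begin{cases}
\dfrac{\theta^2}{2\log\sec\theta} & \text{if } \theta<\pi/2,\\[3mm]
0 & \text{if } \theta\ge\pi/2.
\end{cases}
\]
\end{theorem}

A lower bound of order $t_*$ therefore survives exactly until a coordinate can make a quarter turn in one jump. For small $\theta$ the constant is $1-\theta^2/6+\cO(\theta^4)$, so a loss of order $\theta^2$ in Theorem \ref{main1}(b) is unavoidable.

We turn to couplings. For $j\in\bbZ_q\setminus\{0\}$ such that $\cos(2\pi ja/q)>0$ for all $a\in\supp\nu$, define
\[
\Lambda_j:=\sum_{a\in\supp\nu}\nu(a)\log\sec\frac{2\pi ja}{q},
\qquad
v_j:=\sum_{a\in\supp\nu}\nu(a)\Big(\log\sec\frac{2\pi ja}{q}\Big)^2 .
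\]
For the other nonzero $j$, set $\Lambda_j:=\infty$. Let $\Lambda:=\min_{j\ne0}\Lambda_j$. This is positive because $\supp\nu$ generates $\bbZ_q$.

\begin{theorem}\label{main3}
Fix $q$, $\nu$ and $\varepsilon\in(0,1)$.
\begin{enumerate}[(a)]
\item If $\Lambda=\infty$, then $\tau_n(\varepsilon)=\cO(1)$.
\item If $\Lambda<\infty$, then $\tau_n(\varepsilon)=\dfrac{\log n}{2\Lambda}+\cO(\sqrt{\log n})$. If moreover the index $j$ with $\Lambda_j=\Lambda$ is unique up to sign, then
\[
\tau_n(\varepsilon)=\frac{\log n}{2\Lambda}+(z_\varepsilon+o(1))\sqrt{\frac{v_j\log n}{2\Lambda^3}} .
\]
\end{enumerate}
The upper bounds are attained by explicit symmetric couplings that do not depend on $\varepsilon$.
\end{theorem}

For the rate-$1$ simple random walk on $\bbZ_q$, case (a) holds when $q\le4$. When $q\ge5$, the minimum is attained only at $j=\pm1$, and we obtain
\[
\tau_n(\varepsilon)=N+(z_\varepsilon+o(1))\sqrt N,
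\qquad
N:=\frac{\log n}{2\log\sec(2\pi/q)} .
\]
Independent coordinates need the longer time $(1+o(1))\frac{\log n}{2(1-\cos(2\pi/q))}$. The last theorem shows that any first-order gain requires jumps that change many coordinates at once.

\begin{theorem}\label{main4}
Fix $q$, $\nu$ and $\varepsilon\in(0,1)$, and let $\lambda:=\min_{j\ne0}\sum_a\nu(a)(1-\cos(2\pi ja/q))$ be the spectral gap of $\nu$. The following hold uniformly over $n\ge3$ and integers $1\le r\le n$.
\begin{enumerate}[(a)]
\item We have
\[
\frac1\lambda\Big(\log\frac{n}{r+\sqrt n\log n}-C_\varepsilon\Big)\le\tau_{n,r}(\varepsilon)\le\frac{\log n}{2\lambda}+\cO(1).
\]
In particular, $\tau_{n,r}(\varepsilon)=\frac{\log n}{2\lambda}+\cO(\log\log n)$ for $r\le\sqrt n$.
\item If $\nu$ is constant on $\bbZ_q\setminus\{0\}$, then
\[
\tau_{n,r}(\varepsilon)=\frac1\lambda\log\min\Big\{\sqrt n,\frac nr\Big\}+\cO(\log\log n),
\]
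and the error term is $\cO(1)$ when $r\ge\sqrt n\log n$.
\end{enumerate}
\end{theorem}

Part (b) includes the hypercube $\bbZ_2^n$.

\subsection{Background}

For independent coordinates, cutoff at time $\frac{\log n}{2\lambda}$ is classical; see Barrera, Lachaud and Ycart \cite{BLY} and \cite[Chapter 20]{LP}. With dependent coordinates, the usual lower bound compares the mean and the standard deviation of
\[
\psi(x):=\sum_{k=1}^n\cos(2\pi x_k/q).
\]
Fang and Heeszel \cite{FH} bound the variance of $\psi(X_t)$ covariance by covariance, which is where (\ref{FHassumptions}) enters. Nestoridi and Nguyen \cite{NN} treat contingency tables by Wilson's method \cite{Wilson}, which bounds the variance through the jumps of an eigenfunction. For a coupling of range $r$, that method gives variance at most $rn$, and hence the lower bound $\frac1{2\lambda}\log(n/r)-\cO(1)$. This already has the right leading term when $r=n^{o(1)}$. At $r=\sqrt n$ it gives half of the value in Theorem \ref{main4}, and for $r$ of order $n$ it gives nothing.

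A second approach uses relative entropy, which independent coordinates minimize among all laws with given marginals. One can pass from entropy to total variation by the varentropy estimates of Salez \cite{Salez} for diffusions and of Pedrotti and Salez \cite{PS} for chains. For abelian walks, Blachar, Hermon and Salez \cite[Theorem 3]{BHS} recently obtained the optimal form of this estimate. It contains the factor $\max\{1,\log(1/(\mu_\star t))\}$, where $\mu_\star$ is the smallest positive jump probability. This route is effective for our question when the factor is $n^{o(1)}$, but for the walks allowed here it can be of order $n$ or larger. Theorems \ref{main3} and \ref{main4} show that the optimal times for entropy and for total variation do differ. Hermon, Huang and Salez \cite[Theorem 2.10]{HHS} give further lower bounds for all abelian walks, up to constant factors, in terms of the relaxation time and an $\ell^2$ diameter.

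Particular walks with long jumps have been analyzed by Nestoridi \cite{Nestoridi} and by Collevecchio and Griffiths \cite{CG} on the hypercube, and by Griffiths and Mano \cite{GM} on $\bbZ_q^n$. The last two papers study exchangeable increments, and it is known from them that such walks can mix in a bounded number of steps. The couplings that attain Theorem \ref{main3} are of this exchangeable type and are easy to analyze. The main work is to show that no other coupling is faster. Lower bounds that hold for every interaction are also known for Glauber dynamics, by work of Hayes and Sinclair \cite{HS} on bounded-degree graphs and of Ding and Peres \cite{DP} for the ferromagnetic Ising model.

Our proof replaces $\psi$ by a penalized supremum of reweighted versions of $\psi$. We bound this supremum under $\pi$ by the standard Gaussian contraction argument, as in Ledoux and Talagrand \cite{LT} and Bartlett and Mendelson \cite{BM}. The general idea of cancelling the fluctuations of a martingale by a cheap control appears, in a different form, in the work of Eldan, Wigderson and Wu \cite{EWW} on Boolean functions.

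\subsection{Outline}

Section 2 collects the standard tools. In Section 3 we construct the distinguishing statistic and deduce two non-asymptotic lower bounds on $d(t)$. Section 4 proves Theorem \ref{main1} and the lower bound in Theorem \ref{main2}. Section 5 constructs the fast walks and completes the proofs of Theorems \ref{main2}, \ref{main3} and \ref{main4}.

\section{Key Lemmas}

\subsection{Distinguishing Statistics}

We will use bounded statistics that depend on time.

\begin{lemma}\label{dynkin}
Let $F:[0,t]\times\bbZ_q^n\to[0,1]$ be continuously differentiable in its first variable. Suppose that $(\partial_s+Q)F(s,x)\ge-b(s)$ for all $s$ and $x$, where $b$ is continuous. Then
\[
d(t)\ge F(0,0)-\int_0^tb(s)\,ds-\bbE_\pi F(t,\cdot).
\]
\end{lemma}
\begin{proof}
We have $\frac{d}{ds}\bbE F(s,X_s)=\bbE(\partial_s+Q)F(s,X_s)\ge-b(s)$. Since $F$ takes values in $[0,1]$, we also have $d(t)\ge\bbE F(t,X_t)-\bbE_\pi F(t,\cdot)$.
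\end{proof}

\subsection{Technical Lemmas}

\begin{lemma}[Sudakov--Fernique; Theorem 7.2.11, \cite{Vershynin}]\label{sudakov}
Let $(U_h)$ and $(U'_h)$ be centered Gaussian processes with continuous paths on a compact metric space. If $\bbE(U_h-U_{h'})^2\le\bbE(U'_h-U'_{h'})^2$ for all $h,h'$, then $\bbE\sup_hU_h\le\bbE\sup_hU'_h$.
\end{lemma}

The point of the next lemma is that its bound does not depend on the dimension $D$.

\begin{lemma}\label{contraction}
Let $T$ be a complex $n\times D$ matrix whose rows have Euclidean norm at most $L$. For $h\in\bbR^D$, put
\begin{equation}\label{weights}
M(h):=\max_k\Re(Th)_k,
\qquad
w_k(h):=\exp\big((Th)_k-M(h)\big).
\end{equation}
Let $\xi_1,\dots,\xi_n$ be independent centered complex random variables with $|\xi_k|\le1$. Then for every $B\ge0$,
\[
\bbE\sup_{\|h\|_2\le B}\Big|\sum_{k=1}^nw_k(h)\xi_k\Big|\le(6+29BL)\sqrt n .
\]
\end{lemma}
\begin{proof}
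All suprema are over $\|h\|_2\le B$. Let $g_0$, $g_k$, $g_k'$ be independent standard normal variables, independent of $\xi$. Symmetrization inserts independent random signs into the sum at the cost of a factor $2$. By Jensen's inequality, the signs can be replaced by the $g_k$ at the cost of a factor $1/\bbE|g_1|=\sqrt{\pi/2}$. The expectation in the lemma is therefore at most
\begin{equation}\label{symmetrized}
\sqrt{2\pi}\ \bbE\sup\Big|\sum_kg_kw_k(h)\xi_k\Big| .
\end{equation}
Condition on $\xi$, and define
\begin{align*}
U_h&:=\sum_kg_k\Re(w_k(h)\xi_k),\\
U_h'&:=\sqrt2\sum_k\big(g_k\Re(Th)_k+g_k'\Im(Th)_k\big)+\sqrt{2n}\,g_0M(h).
\end{align*}
The exponential function is $1$-Lipschitz on the half-plane $\{\Re z\le0\}$. Hence
\begin{align*}
\bbE(U_h-U_{h'})^2&\le\sum_k|w_k(h)-w_k(h')|^2\\
&\le2\|T(h-h')\|_2^2+2n\big(M(h)-M(h')\big)^2=\bbE(U'_h-U'_{h'})^2 .
\end{align*}
The sum over $k$ in $U'_h$ is a linear functional of $h$. Its expected squared norm is the sum of the squared moduli of the entries of $T$, which is at most $nL^2$. Also $|M(h)|\le BL$. Lemma \ref{sudakov} now gives $\bbE\sup U_h\le2\sqrt2\,BL\sqrt n$. The process $U$ is symmetric, and
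\[
\sup|U_h|\le|U_0|+\sup(U_h-U_0)+\sup(U_0-U_h).
\]
Thus $\bbE\sup|U_h|\le(1+4\sqrt2\,BL)\sqrt n$. The same holds for imaginary parts, so (\ref{symmetrized}) is at most $2\sqrt{2\pi}\,(1+4\sqrt2\,BL)\sqrt n\le(6+29BL)\sqrt n$.
\end{proof}

Our upper bounds use the $\ell^2$ bound for product measures.

\begin{lemma}\label{product}
Let $\beta$ be a probability measure on $\bbZ_q$, and let $\hat\beta(j):=\sum_a\beta(a)e^{2\pi ija/q}$. Then
\[
4\|\beta^{\otimes n}-\pi\|_{\operatorname{TV}}^2\le\exp\Big(n\sum_{j\ne0}|\hat\beta(j)|^2\Big)-1 .
\]
\end{lemma}
\begin{proof}
By Cauchy--Schwarz and Parseval, the left side is at most $(1+\sum_{j\ne0}|\hat\beta(j)|^2)^n-1$.
\end{proof}

\section{Lower Bounds}

\subsection{Setup}

In this section $\mu$ is any finite measure on $\bbZ_q^n$ whose one-dimensional marginals are symmetric. Fix a frequency $j\in\bbZ_q\setminus\{0\}$, and write
\[
\chi_k(x):=e^{2\pi ijx_k/q},\qquad c_k(x):=\Re\chi_k(x),\qquad\lambda_k:=\sum_y\mu(y)(1-c_k(y)).
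\]
Let $\lambda>0$ be any number such that $\lambda_k\le\lambda$ for all $k$. We have
\begin{equation}\label{moments}
\sum_y\mu(y)(\chi_k(y)-1)=-\lambda_k,
\qquad
\sum_y\mu(y)|\chi_k(y)-1|^2=2\lambda_k ,
\end{equation}
where the first identity uses the symmetry of the marginals. Under $\pi$, the functions $\chi_1,\dots,\chi_n$ are independent and centered.

\subsection{Strategy for Mixing Time Lower Bound}

A jump $y$ multiplies the sum $\sum_k\chi_k(x)$ by $\sum_kp_k\chi_k(y)$, where $p_k=\chi_k(x)/\sum_\ell\chi_\ell(x)$. If $p$ were a probability vector, the modulus of this factor would be at least an average of the cosines $c_k(y)$. The decay of the sum could then be read off from the marginals of $\mu$ alone. However, $p$ is complex, and cancellation in the sum makes its $\ell^1$ norm large.

We therefore reweight the terms, with a penalty, and choose the best weights for each $x$. The first-order condition at the optimum says that the new vector $p$ is close to a probability vector, as measured by its effect on the jumps of $\mu$. Lemma \ref{contraction} says that under $\pi$ the optimization gains little.

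\subsection{Forming a Distinguishing Statistic}

\begin{proposition}\label{statistic}
Let $t>0$, $\delta\in(0,1]$ and $L:=1+\lambda t$. There is a function $V:\bbZ_q^n\to[0,n]$ with
\begin{equation}\label{Vmean}
V(0)=n,\qquad\bbE_\pi V\le\frac{90L\sqrt n}{\delta},
\end{equation}
and with the following property. For each $x$ such that $V(x)>0$, there are a probability vector $\rho\in\bbR^n$ and a function $\Delta:\bbZ_q^n\to\bbR$ such that, with
\[
\bar c(y):=\sum_k\rho_kc_k(y),\qquad u(y):=\bar c(y)-1+\Delta(y),
\]
we have
\begin{enumerate}[(i)]
\item $V(x+y)\ge V(x)(1+u(y))$ for all $y$;
\item $V(x)|u(y)|\le\sum_k|\chi_k(y)-1|$ for all $y$;
\item $t\sum_y\mu(y)\Delta(y)^2\le\delta^2$ and $t\,\big|\sum_y\mu(y)\Delta(y)\big|\le\delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $T$ have one column for each $y\in\supp\mu$ and one further column $*$, with entries
\[
T_{k,y}:=\sqrt{t\mu(y)}\,(\chi_k(y)-1),\qquad T_{k,*}:=-t\lambda_k .
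\]
By (\ref{moments}), row $k$ has squared norm $2t\lambda_k+t^2\lambda_k^2\le L^2$. Let $D$ be the number of columns, and take $M$ and $w_k$ from (\ref{weights}). Define
\[
S(h,x):=\sum_kw_k(h)\chi_k(x),
\qquad
V(x):=\sup_{h\in\bbR^D}e^{-\delta\|h\|_2}|S(h,x)| .
\]
Since $|w_k|\le1$ and $w_k(0)=1$, we have $0\le V\le n$ and $V(0)=n$. We split the supremum according to the integer part $\ell$ of $\delta\|h\|_2$ and apply Lemma \ref{contraction} with $B=(\ell+1)/\delta$. As $BL\ge1$, this gives
\[
\bbE_\pi V\le\sum_{\ell\ge0}e^{-\ell}\,\frac{35(\ell+1)L\sqrt n}{\delta}=\frac{35}{(1-e^{-1})^2}\cdot\frac{L\sqrt n}{\delta}\le\frac{90L\sqrt n}{\delta}.
\]

Now fix $x$ with $V(x)>0$. Since $S$ is bounded and continuous in $h$, the supremum defining $V(x)$ is attained at some $h_0$. Put
\[
p_k:=\frac{w_k(h_0)\chi_k(x)}{S(h_0,x)},
\qquad\text{so that}\qquad
\sum_kp_k=1,\quad|p_k|\le\frac1{V(x)}.
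\]
For $z\in\bbC^n$, let $u_z(y):=\Re\sum_kz_k(\chi_k(y)-1)$, and take $u:=u_p$. The bound on $|p_k|$ gives (ii). Using $h_0$ as a candidate in the supremum at $x+y$, we get
\[
V(x+y)\ge V(x)\Big|\sum_kp_k\chi_k(y)\Big|\ge V(x)(1+u(y)),
\]
which is (i).

It remains to find $\rho$. For $h\in\bbR^D$ and $s>0$,
\[
S(h_0+sh,x)=S(h_0,x)\,e^{M(h_0)-M(h_0+sh)}\sum_kp_ke^{s(Th)_k}.
\]
Both $M$ and $\|\cdot\|_2$ are sublinear, so the maximality of $h_0$ implies
\[
\Re\sum_kp_ke^{s(Th)_k}\le\exp\big(sM(h)+s\delta\|h\|_2\big).
\]
The two sides agree at $s=0$. Comparing their derivatives there yields
\begin{equation}\label{firstorder}
\Re\sum_kp_k(Th)_k\le M(h)+\delta\|h\|_2\qquad\text{for all }h\in\bbR^D .
\end{equation}
Define the real-linear map $T':\bbC^n\to\bbR^D$ by $\langle T'z,h\rangle=\Re\sum_kz_k(Th)_k$. The right side of (\ref{firstorder}) is the support function of the compact convex set
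\[
\{T'\rho+h':\ \rho\text{ a probability vector},\ \|h'\|_2\le\delta\}.
\]
By the separation theorem, $T'p$ belongs to this set. Hence $\|T'(p-\rho)\|_2\le\delta$ for some probability vector $\rho$. Set $\Delta:=u_{p-\rho}$, so that $u=u_\rho+\Delta=\bar c-1+\Delta$. By the definition of $T$ and by (\ref{moments}),
\[
\|T'(p-\rho)\|_2^2=t\sum_y\mu(y)\Delta(y)^2+\Big(t\sum_y\mu(y)\Delta(y)\Big)^2 .
\]
This proves (iii).
\end{proof}

Since $\rho$ is a probability vector, we also have
\begin{equation}\label{cbar}
1-\bar c(y)\ge0,\qquad\sum_y\mu(y)(1-\bar c(y))\le\lambda .
\end{equation}
To make the statistic bounded, we will compose it with
\[
f(v):=\frac{v}{v+A},\qquad v>-A,
\]
for a suitable $A>0$. This function is increasing and concave. For $v\ge0$,
\begin{equation}\label{fbounds}
f(v)\le\frac vA,\qquad vf'(v)=f(v)(1-f(v))\le\frac14,\qquad v^2|f''(v)|=2f(v)^2(1-f(v))\le\frac12 .
\end{equation}

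\subsection{Regime 1: Jumps of Bounded Total Size}

\begin{proposition}\label{regime1}
Suppose that $\sum_k|\chi_k(y)-1|\le R$ for all $y\in\supp\mu$. Then for every $t>0$,
\begin{equation}\label{regime1a}
d(t)\ge1-92\left(\frac{e^{\lambda t}\big(R+(1+\lambda t)\sqrt n\big)}{n}\right)^{1/3}.
\end{equation}
Consequently, for $n\ge3$,
\begin{equation}\label{regime1b}
\tmix(\varepsilon)\ge\frac1\lambda\Big(\log\frac{n}{R+\sqrt n\log n}-3\log\frac{100}{1-\varepsilon}\Big).
\end{equation}
\end{proposition}
\begin{proof}
Let $\delta$ be the cube root in (\ref{regime1a}). We may assume $\delta<1/92$. Take $V$ from Proposition \ref{statistic}, and set
\[
A:=\frac{R+L\sqrt n}{\delta^2},\qquad F(s,x):=f\big(e^{-\lambda(t-s)}V(x)\big),\qquad\eta(s):=\frac{R}{A}\,e^{-\lambda(t-s)}\le\delta^2 .
\]
We claim that
\begin{equation}\label{drift1}
(\partial_s+Q)F(s,x)\ge-\frac{\delta+2\delta^2}{4t}-\lambda\eta(s).
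\end{equation}
If $V(x)=0$, then $F(\cdot,x)=0$ and the left side is nonnegative. Otherwise write $v:=e^{-\lambda(t-s)}V(x)$ and $\gamma:=f(v)$, so that $\partial_sF(s,x)=\lambda\gamma(1-\gamma)$.

Let $y\in\supp\mu$. By (ii), we have $\gamma|u|\le v|u|/A\le\eta(s)\le1/2$, where $u=u(y)$. In particular $v(1+u)>-A$, and (i) gives
\[
F(s,x+y)-F(s,x)\ge f(v+vu)-f(v)=\gamma(1-\gamma)\frac{u}{1+\gamma u}\ge\gamma(1-\gamma)(u-2\gamma u^2).
\]
Since $u=\Delta-(1-\bar c)$,
\[
\gamma u^2=\gamma u\Delta-\gamma u(1-\bar c)\le\tfrac12\gamma u^2+\tfrac12\Delta^2+\eta(s)(1-\bar c).
\]
Thus $\gamma u^2\le\Delta^2+2\eta(s)(1-\bar c)$. Summing over $y$ and using (iii) and (\ref{cbar}), we obtain
\[
QF(s,x)\ge-\gamma(1-\gamma)\Big(\lambda+\frac{\delta+2\delta^2}{t}+4\lambda\eta(s)\Big).
\]
The first term cancels $\partial_sF$, and $\gamma(1-\gamma)\le1/4$. This proves (\ref{drift1}).

The integral over $[0,t]$ of the right side of (\ref{drift1}) is at least $-\delta/4-3\delta^2/2\ge-\delta$. Moreover, by (\ref{Vmean}) and (\ref{fbounds}),
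\[
F(0,0)=f(ne^{-\lambda t})\ge1-\frac{Ae^{\lambda t}}n=1-\delta,
\qquad
\bbE_\pi F(t,\cdot)\le\frac{90L\sqrt n}{\delta A}\le90\delta .
\]
Lemma \ref{dynkin} gives (\ref{regime1a}).

Finally, let $t$ be the right side of (\ref{regime1b}), which we may assume to be positive. Then $1+\lambda t\le\log n$, so $\delta\le(1-\varepsilon)/100$ and $d(t)>\varepsilon$.
\end{proof}

\subsection{Regime 2: Jumps of Less Than a Quarter Turn}

Here a jump may move any number of coordinates. We compare $V(X_t)$ with a one-dimensional process.

\begin{definition}
Let $c_0\in(0,1)$, and let $\kappa$ be a finitely supported finite measure on $[c_0,1]$. We say that $\mu$ is \emph{dominated by $(\kappa,c_0)$} if $c_k(y)\ge c_0$ for all $k$ and all $y\in\supp\mu$, and
\begin{equation}\label{domination}
\sum_y\mu(y)\big(\varphi(c_k(y))-\varphi(1)\big)\ge\int\big(\varphi(c)-\varphi(1)\big)\,\kappa(dc)
\end{equation}
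for every $k$ and every nondecreasing concave function $\varphi$ on $[c_0,1]$.
\end{definition}

This is a condition on the marginals of $\mu$ only. Taking $\varphi(c)=c$ shows that $\lambda_k\le\int(1-c)\,\kappa(dc)$. Let $\{W_t\}$ be the compound Poisson process that starts at $0$ and jumps by $\log(1/c)$ at rate $\kappa(dc)$. Then
\begin{equation}\label{Wmoments}
\bbE W_t=t\int\log(1/c)\,\kappa(dc),
\qquad
\operatorname{Var}W_t=t\int\log^2(1/c)\,\kappa(dc)\le\log(1/c_0)\,\bbE W_t .
\end{equation}

\begin{proposition}\label{regime2}
Suppose that $\mu$ is dominated by $(\kappa,c_0)$, and let $\lambda>0$ satisfy $\lambda\ge\int(1-c)\,\kappa(dc)$. Then for all $t>0$ and $\eta\in(0,1)$,
\[
d(t)\ge\bbP\Big(W_t\le\tfrac12\log n-\tfrac32\log(1+\lambda t)+\log(c_0\eta^3)\Big)-96\eta .
\]
\end{proposition}
\begin{proof}
Take $V$ from Proposition \ref{statistic} with $\delta:=\eta c_0/\sqrt L$, and set
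\[
A:=\frac{L\sqrt n}{\delta\eta}=\frac{L^{3/2}\sqrt n}{c_0\eta^2},
\qquad
F(s,x):=\bbE f\big(V(x)e^{-W_{t-s}}\big).
\]
We claim that $(\partial_s+Q)F\ge-5\eta/t$. As before, this is clear where $V(x)=0$. Fix $s$ and $x$ with $V(x)>0$, and define
\[
\varphi(c):=\bbE f\big(cV(x)e^{-W_{t-s}}\big),\qquad c\ge0 .
\]
This function is nondecreasing and concave, with values in $[0,1]$. By (\ref{fbounds}),
\begin{equation}\label{phibounds}
0\le\varphi'(c)\le\frac1{4c},\qquad|\varphi''(c)|\le\frac1{2c^2}\qquad(c>0).
\end{equation}
We have $F(s,x)=\varphi(1)$, and the backward equation for $W$ gives
\[
\partial_sF(s,x)=-\int\big(\varphi(c)-\varphi(1)\big)\,\kappa(dc).
\]

Let $y\in\supp\mu$, so that $\bar c=\bar c(y)\in[c_0,1]$. Then
\begin{equation}\label{taylor}
F(s,x+y)\ge\varphi\big(\max\{\bar c+\Delta,0\}\big)\ge\varphi(\bar c)+\varphi'(\bar c)\Delta-\frac{4\Delta^2}{c_0^2}.
\end{equation}
The first inequality follows from (i) and $V\ge0$. If $\Delta\ge-\bar c/2$, the second is Taylor's formula together with (\ref{phibounds}). If $\Delta<-\bar c/2$, it holds because its right side is negative.

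We sum the three terms of (\ref{taylor}) against $\mu$. For the first, concavity gives $\varphi(\bar c(y))\ge\sum_k\rho_k\varphi(c_k(y))$. Hence, by (\ref{domination}),
\[
\sum_y\mu(y)\big(\varphi(\bar c(y))-\varphi(1)\big)+\partial_sF(s,x)\ge0 .
\]
For the second, (\ref{phibounds}) gives $|\varphi'(\bar c)-\varphi'(1)|\le(1-\bar c)/(2c_0)$. Also $\sum_y\mu(y)(1-\bar c(y))^2\le\lambda$ by (\ref{cbar}). So (iii) and Cauchy--Schwarz yield
\[
t\,\Big|\sum_y\mu(y)\varphi'(\bar c(y))\Delta(y)\Big|\le\frac\delta4+\frac{\delta\sqrt{\lambda t}}{2c_0}\le\frac{3\eta}4 .
\]
For the third, (iii) gives $4t\sum_y\mu(y)\Delta(y)^2/c_0^2\le4\eta^2$. The claim follows.

Since $f(v)\ge1-\eta$ for $v\ge A/\eta$, we have
\[
F(0,0)\ge\bbP\big(ne^{-W_t}\ge A/\eta\big)-\eta ,
\]
and this is the event in the statement. Also $\bbE_\pi F(t,\cdot)\le\bbE_\pi V/A\le90\eta$. Lemma \ref{dynkin} completes the proof.
\end{proof}

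\section{Torus Walks with Arbitrary Correlations}

\subsection{Setup}

Let $\mu$ be a symmetric probability measure on $\bbZ_q^n$, and take $j=1$. Put
\[
\Theta_k:=\frac{2\pi|Y_k|}{q},\qquad\bar\lambda:=\frac{2\pi^2\sigma^2}{nq^2},\qquad\lambda:=\Big(1+\frac1{\log n}\Big)\bar\lambda .
\]
Then $t_*=(\log n)/(2\bar\lambda)$, and $\bar\lambda$ is the average of the numbers $\frac12\bbE\Theta_k^2$. Call the coordinate $k$ \textit{slow} if $\frac12\bbE\Theta_k^2\le\lambda$. A slow coordinate satisfies $\lambda_k=\bbE(1-\cos\Theta_k)\le\lambda$. By Markov's inequality, the number $n'$ of slow coordinates satisfies
\begin{equation}\label{slow}
n'\ge\frac{n}{1+\log n}.
\end{equation}
The projection of $X_t$ onto a set of coordinates is again a random walk, and projecting cannot increase $d(t)$. We may therefore apply Section 3 to any set of slow coordinates.

In proving Theorem \ref{main1}, we may assume that $n$ exceeds an absolute constant, by enlarging $C_\varepsilon$. It is also enough to prove the bounds with prefactor $1/(2\lambda)$ in place of $1/(2\bar\lambda)$, because $x/\lambda\ge(x-1)/\bar\lambda$ for $0\le x\le\log n$.

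To verify domination, we will use the chord inequality for a concave function $\varphi$:
\begin{equation}\label{chord}
\varphi(c)-\varphi(1)\ge\frac{1-c}{1-c'}\big(\varphi(c')-\varphi(1)\big)\qquad\text{for }c'\le c\le1,\ c'<1 .
\end{equation}

\subsection{Mixing Time Lower Bound}

\begin{proof}[Proof of Theorem \ref{main1}(a)]
We have $\sum_k|\chi_k(Y)-1|\le2\pi\|Y\|_1/q\le2\pi\sqrt n=:R$. For large $n$, (\ref{slow}) gives $\sqrt n\le\sqrt{n'}\log n$. Applying (\ref{regime1b}) to the slow coordinates, we get
\[
\tmix(\varepsilon)\ge\frac1\lambda\Big(\log\frac{\sqrt{n'}}{(2\pi+1)\log n}-C_\varepsilon\Big)\ge\frac1{2\lambda}\big(\log n-3\log\log n-C_\varepsilon\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}(b)]
The claim is trivial for $\theta\ge1$, so let $0<\theta<1$. Set $c_0:=\cos\theta$, and note that $c_0\ge1-\theta^2/2\ge1/2$. Let $\kappa$ be the point mass at $c_0$ of weight $\lambda/(1-c_0)$. By (\ref{chord}), the projection onto the slow coordinates is dominated by $(\kappa,c_0)$. Put
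\[
H:=\log n-4\log\log n,\qquad\eta:=\frac{1-\varepsilon}{200},\qquad K_1:=1+\log\frac2{\eta^3},\qquad K_2:=\frac1{1-\varepsilon},
\]
and define $t$ by
\[
\lambda t=\tfrac12(1-\theta^2)H-K_1-K_2 .
\]
We may assume $t>0$, so $H>0$. Since $1+\lambda t\le\log n$, Proposition \ref{regime2} and (\ref{slow}) give
\[
d(t)\ge\bbP\big(W_t\le\tfrac12H-K_1\big)-96\eta .
\]
We have $\log(1/c_0)\le(1-c_0)/c_0\le\theta^2$ and $(1-\theta^2)/c_0\le1-\theta^2/2$. Hence (\ref{Wmoments}) yields
\[
\bbE W_t\le\frac{\lambda t}{c_0}\le\frac H2-K_1-\Big(\frac{\theta^2H}4+K_2\Big),
\qquad
\operatorname{Var}W_t\le\frac{\theta^2H}2 .
\]
By Chebyshev's inequality,
\[
\bbP\big(W_t>\tfrac12H-K_1\big)\le\frac{\theta^2H/2}{(\theta^2H/4+K_2)^2}\le\frac1{2K_2}=\frac{1-\varepsilon}2 .
\]
Thus $d(t)>\varepsilon$ and $\tmix(\varepsilon)\ge t$, which implies the stated bound.
\end{proof}

\subsection{The Exact Constant for Jumps Proportional to $q$}\label{exactconstant}

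A single chord loses a constant factor when $\theta$ is fixed. We avoid the loss by passing to coordinates whose marginals nearly agree.

\begin{proof}[Proof of the lower bound in Theorem \ref{main2}]
Only the case $\theta<\pi/2$ needs proof. The function $J(x):=(\log\sec x)/(1-\cos x)$, with $J(0):=1$, is continuous on $[0,\theta]$. Let $J_*$ be its maximum, and fix $\alpha\in(0,1)$. Partition $(0,\theta]$ into intervals $I_1,\dots,I_K$, with right endpoints $x_1,\dots,x_K$, so that $J(x_\ell)\le J(x)+\alpha$ for all $x\in I_\ell$.

For each slow coordinate $k$, round each of the $K$ numbers
\[
\bbE\big[(1-\cos\Theta_k)\mathbf 1\{\Theta_k\in I_\ell\}\big]\in[0,\lambda],\qquad1\le\ell\le K,
\]
up to a multiple of $\alpha\lambda/K$. There are at most $(K/\alpha+2)^K$ possible outcomes. By (\ref{slow}), some outcome $(b_1,\dots,b_K)$ is shared by $n''$ slow coordinates, where
\[
\log n''\ge\log n-\cO(\log\log n).
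\]
Here and below, the implied constants depend only on $\theta$ and $\alpha$.

Let $\kappa$ put weight $b_\ell/(1-\cos x_\ell)$ at $\cos x_\ell$ for each $\ell$. We apply (\ref{chord}) with $c'=\cos x_\ell$ on the event $\{\Theta_k\in I_\ell\}$. This shows that the projection onto these $n''$ coordinates is dominated by $(\kappa,\cos\theta)$. We have $\int(1-c)\,\kappa(dc)=\sum_\ell b_\ell\le2\lambda$. If $k$ is any one of these coordinates, then
\[
\int\log(1/c)\,\kappa(dc)=\sum_\ell b_\ell J(x_\ell)\le\bbE\log\sec\Theta_k+\alpha\lambda(1+J_*).
\]
The function $(\log\sec x)/x^2$ increases on $(0,\pi/2)$, because $(\tan x)/x$ does. Since $\bbE\Theta_k^2\le2\lambda$, the last display is at most $\lambda G_\alpha$, where
\[
G_\alpha:=\frac{2\log\sec\theta}{\theta^2}+\alpha(1+J_*).
\]
Take $t:=(1-\alpha)(\log n)/(2\lambda G_\alpha)$. By (\ref{Wmoments}), $\bbE W_t\le\frac{1-\alpha}2\log n$ and $\operatorname{Var}W_t=\cO(\log n)$. Proposition \ref{regime2}, with $2\lambda$ in place of $\lambda$ and with $\eta=1/\log n$, gives
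\[
d(t)\ge\bbP\big(W_t\le\tfrac12\log n-\cO(\log\log n)\big)-\frac{96}{\log n}=1-o(1),
\]
uniformly in $q$ and $\mu$. Hence $\tmix(\varepsilon)/t_*\ge(1-\alpha-o(1))/G_\alpha$ uniformly. Letting $\alpha\to0$ finishes the proof.
\end{proof}

\subsection{Examples}

\begin{example}[Cutoff]
Theorem 3(a) of \cite{FH} gives $\tmix(\varepsilon)\le(1+o(1))t_*$ for irreducible symmetric walks with equal coordinate variances and $\|Y\|_1^2\ll q$ that satisfy the Decay Condition and the Correlation Condition of that paper. These walks satisfy $\|Y\|_1\le q\sqrt n$ for large $n$. By Theorem \ref{main1}(a), all of them have cutoff at $t_*$, with no further assumption on the entries of $\Gamma$.
\end{example}

\begin{example}[Contingency Tables]
Let $m,n\to\infty$. Consider a rate-$1$ walk on $m\times n$ tables over $\bbZ_q$ whose increment $Y$ is a symmetric random integer matrix with zero row and column sums. Suppose that $\max|Y_{k\ell}|\ll q$ and $\bbE\sum Y_{k\ell}^2\le4$. Applying Theorem \ref{main1}(b) to the $(m-1)(n-1)$ free entries gives
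\[
\tmix(\varepsilon)\ge(1-o(1))\frac{mnq^2\log(mn)}{16\pi^2}.
\]
By \cite[Theorem 2]{FH}, this is the cutoff time of the Diaconis--Gangolli walk when $m$ and $n$ are comparable and $q\gg mn$. In that regime, no other move distribution in this class is faster to first order.
\end{example}

\section{The Fastest Couplings}

\subsection{Setup}

Fix $q$ and $\nu$. For $j\ne0$ with $\Lambda_j<\infty$, let $\kappa_j$ be the image of $\nu$ under $a\mapsto\cos(2\pi ja/q)$. Let $W^{(j)}$ be the associated compound Poisson process. At time $t$ it has mean $\Lambda_jt$ and variance $v_jt$.

When $\Lambda<\infty$, we use the times
\[
t_n(s):=\frac{\log n}{2\Lambda}+s\sqrt{\log n},\qquad s\in\bbR .
\]
Suppose that $t=t_n(s)+o(\sqrt{\log n})$ and $w=\frac12\log n+o(\sqrt{\log n})$. The central limit theorem gives
\begin{equation}\label{clt}
\bbP\big(W^{(j)}_t\le w\big)\longrightarrow P_j(s):=
\begin{cases}
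\bbP\big(\cN>s\sqrt{2\Lambda^3/v_j}\big) & \text{if }\Lambda_j=\Lambda,\\
0 & \text{if }\Lambda<\Lambda_j<\infty.
\end{cases}
\end{equation}

\subsection{Mixing Time Lower Bound}

Suppose that $\Lambda_j=\Lambda<\infty$, and let $c_0\in(0,1)$ be the smallest point in the support of $\kappa_j$. At frequency $j$, every $n$-fold coupling of $\nu$ is dominated by $(\kappa_j,c_0)$, with equality in (\ref{domination}). We apply Proposition \ref{regime2} with $\eta=1/\log n$. For fixed $s$ and large $n$, every coupling satisfies
\begin{equation}\label{profilelower}
d(t_n(s))\ge\bbP\Big(W^{(j)}_{t_n(s)}\le\tfrac12\log n-5\log\log n\Big)-\frac{96}{\log n}=P_j(s)+o(1).
\end{equation}
The error term does not depend on the coupling.

\subsection{Mixing Time Upper Bound}

In the optimal coupling, all coordinates use the same clock and choose their signs independently. We add rare lazy jumps that remove the frequencies in
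\[
\cK:=\{j\ne0:\Lambda_j=\infty\}.
\]
For $a\ne0$ and $p\in[0,1]$, let $\beta_{a,p}$ be the law of a step that equals $0$ with probability $1-p$, and otherwise equals $a$ times a fair random sign. Then
\[
\hat\beta_{a,p}(j)=1-p\big(1-\cos(2\pi ja/q)\big).
\]
For $j\in\cK$, choose $a_j\in\supp\nu$ with $\cos(2\pi ja_j/q)\le0$. Put
\[
p_j:=\frac1{1-\cos(2\pi ja_j/q)}\in[\tfrac12,1],\qquad\beta_j:=\beta_{a_j,p_j},
\]
so that $\hat\beta_j(j)=0$.

Let $\nu_0$ be the smallest positive value of $\nu$. For a parameter $\zeta\in(0,1]$, define
\[
\nu'(a):=\nu(a)-\frac{\zeta\nu_0}{q}\sum_{j\in\cK}\beta_j(a),\qquad a\ne0 .
\]
This measure is symmetric and satisfies $(1-\zeta)\nu\le\nu'\le\nu$. Therefore
\begin{equation}\label{construction}
\mu:=\sum_{a\ne0}\nu'(a)\,\beta_{a,1}^{\otimes n}+\frac{\zeta\nu_0}{q}\sum_{j\in\cK}\beta_j^{\otimes n}
\end{equation}
is a symmetric $n$-fold coupling of $\nu$.

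\begin{proof}[Proof of Theorem \ref{main3}]
Run the walk (\ref{construction}) with one Poisson clock for each summand, and condition on the numbers of rings by time $t$. The coordinates of $X_t$ are then independent with a common symmetric law $\beta$, which is a convolution of the step laws. Outside an event of probability at most $qe^{-\zeta\nu_0t/q}$, every clock indexed by $\cK$ has rung. In that case $\hat\beta(j)=0$ for all $j\in\cK$.

If $\Lambda=\infty$, this means that $\beta$ is uniform. Taking $\zeta=1$, we get $d(t)\le qe^{-\nu_0t/q}$ for every $n$. This proves (a).

Now let $\Lambda<\infty$, and take $\zeta:=(\log n)^{-3/4}$. For nonzero $j\notin\cK$,
\[
|\hat\beta(j)|\le\prod_{a\in\supp\nu}\cos(2\pi ja/q)^{N_a},
\]
where the $N_a$ are independent Poisson variables with means $\nu'(a)t\ge(1-\zeta)\nu(a)t$. Thus $-\log|\hat\beta(j)|$ stochastically dominates $W^{(j)}_{(1-\zeta)t}$.

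If $|\hat\beta(j)|\le1/(\sqrt n\log n)$ for all $j\ne0$, then Lemma \ref{product} bounds the conditional distance to $\pi$ by $\cO(1/\log n)$. We average over the numbers of rings and use $\hat\beta(j)=\hat\beta(-j)$ to get
\[
d(t)\le qe^{-\zeta\nu_0t/q}+\sum_{\substack{1\le j\le q/2\\ j\notin\cK}}\bbP\Big(W^{(j)}_{(1-\zeta)t}\le\tfrac12\log n+\log\log n\Big)+\cO\Big(\frac1{\log n}\Big).
\]
At $t=t_n(s)$ we have $1\ll\zeta t\ll\sqrt{\log n}$. So (\ref{clt}) gives
\begin{equation}\label{profileupper}
d(t_n(s))\le\sum_{\substack{1\le j\le q/2\\ \Lambda_j=\Lambda}}P_j(s)+o(1).
\end{equation}
Each $P_j$ in this sum decreases continuously and strictly from $1$ to $0$. Taking $s$ very negative in (\ref{profilelower}) and very positive in (\ref{profileupper}) proves the first statement of (b). If the minimizing $j$ is unique up to sign, the two bounds agree. The second statement then follows by solving $P_j(s)=\varepsilon$.
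\end{proof}

\subsection{Attaining the Constant in Theorem \ref{main2}}

\begin{proof}[Proof of the upper bound in Theorem \ref{main2}]
First let $\theta<\pi/2$. Choose positive integers $b$ and $q$ with $\theta':=2\pi b/q\le\theta$. For $\alpha\in(0,1)$, let $\nu$ give rate $1/2$ to each of $\pm b$, and rate $\alpha$ to each $a$ with $0<|a|<b$. Its support contains $1$, and so generates $\bbZ_q$.

We check that $\Lambda=\Lambda_1$. Let $1\le j\le q/2$. If $j\theta'<\pi/2$, then $\Lambda_j\ge\Lambda_1$ term by term. Otherwise, let $a$ be the least positive integer with $2\pi ja/q\ge\pi/2$. Then $a\le b$, and $2\pi ja/q<3\pi/2$ because $2\pi j/q\le\pi$. Hence $\cos(2\pi ja/q)\le0$ and $\Lambda_j=\infty$.

Theorem \ref{main3} now provides symmetric couplings with $\|Y\|_\infty\le b$ and mixing time $(1+o(1))(\log n)/(2\Lambda_1)$. We normalize them to have rate $1$. If the total rate was $\omega$, the mixing time is multiplied by $\omega$, and $\sigma^2=\frac n\omega\sum_a\nu(a)a^2$. By (\ref{tstar}),
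\[
\lim_{n\to\infty}\frac{\tmix(\varepsilon)}{t_*}=\frac{\sum_a\nu(a)(2\pi a/q)^2}{2\Lambda_1}.
\]
As $\alpha\to0$, this tends to $\theta'^2/(2\log\sec\theta')$. We can take $\theta'$ arbitrarily close to $\theta$, so this matches the lower bound of Section \ref{exactconstant}.

Finally, the infimum in Theorem \ref{main2} is nonincreasing in $\theta$, and $\theta^2/(2\log\sec\theta)\to0$ as $\theta\uparrow\pi/2$. This settles the case $\theta\ge\pi/2$.
\end{proof}

\subsection{Couplings of Bounded Range}

\begin{proof}[Proof of Theorem \ref{main4}]
Choose a frequency $j$ that attains the spectral gap $\lambda$. A coupling of range $r$ has $\lambda_k=\lambda$ for all $k$, and it satisfies the hypothesis of Proposition \ref{regime1} with $R=2r$. So (\ref{regime1b}) gives the lower bound in (a). For independent coordinates, Lemma \ref{product} gives
\[
4d(t)^2\le\exp(nqe^{-2\lambda t})-1,
\]
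which proves the upper bound in (a).

In (b) we have $\nu(a)=\lambda/q$ for every $a\ne0$. Partition the coordinates into $\lceil n/r\rceil$ blocks of size at most $r$. Independently for each block, add a uniform random vector supported on that block at rate $\lambda$. This is a coupling of $\nu$ of range $r$. Conditionally on every block having been updated by time $t$, the law of $X_t$ is $\pi$. Hence $d(t)\le\lceil n/r\rceil e^{-\lambda t}$, and
\[
\tau_{n,r}(\varepsilon)\le\frac1\lambda\log\frac{2n}{\varepsilon r}.
\]
Together with (a), this proves both statements in (b).
\end{proof}

\subsection{Discussion of the Remaining Gaps}

Two questions are not settled here. The first concerns the $\log\log n$ terms in Theorems \ref{main1} and \ref{main4}. Under the stronger assumptions (\ref{FHassumptions}), the bound in \cite{FH} has a constant in their place. In our proof they come from the factors $1+\lambda t$ in Section 3 and from the selection of slow coordinates. We do not know whether correlations can produce an unbounded gain at this second order.

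The second concerns intermediate ranges $r=n^{a}$ with $1/2<a<1$. Theorem \ref{main4} determines the leading term of $\tau_{n,r}(\varepsilon)$ there when $\nu$ is constant. For other $\nu$, such as the simple random walk with $q\ge5$, Theorems \ref{main3} and \ref{main4} each give a lower bound, but we have not identified the optimal constant.

\end{document}
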